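# The minimal width of confidence intervals with integrated coverage for unimodal and log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intervals built on small bias density estimators have been assessed by their coverage and width, both averaged with respect to the density. We find how small the width can be when the average coverage must be at least $1-\alpha$ for every unimodal ($k=1$) or every log-concave ($k=2$) density. Width is measured at a density $f$ that has four well-behaved derivatives and satisfies the shape constraint strictly almost everywhere. For fixed $\alpha$ the minimal orders are $n^{-2/5}$ and $n^{-4/9}$. If $\alpha\to0$ and $n\alpha^{4k+2}\to\infty$, the minimal width is asymptotic to $\kappa_k\Psi_k(f)(n\alpha)^{-2k/(4k+1)}$, where $\Psi_k$ is explicit and $\kappa_k$ is the value of a Gaussian decision problem. Given a bound on the derivatives of $f$, randomised intervals built on the fourth-order twicing estimator come arbitrarily close to this limit.

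**Keywords:** Average coverage; Higher-order bias estimators; Lower bound; Shape constraints; U-statistic.

**AMS Subject Classification:** Primary 62G07; secondary 62G15, 62G20.

## 1. Introduction

Bias is the main obstacle to interval estimation of a density [9]. Di Marzio and Taylor [6] reduce it with fourth-order estimators and bandwidths of order $n^{-1/9}$, so that widths have order $n^{-4/9}$. They judge the intervals by an integrated coverage $P$ and an integrated width $W$, and report good behaviour for unimodal populations. It is natural to ask whether unimodality can guarantee this behaviour, and whether further bias reduction would give narrower intervals.

Shape constraints are known to permit simultaneous bands; see [10] for unimodal densities and [15] for log-concave ones. In white noise, [7] obtains optimal widths of order $(\log n/n)^{1/3}$ under monotonicity and $(\log n/n)^{2/5}$ under convexity. Average coverage, which goes back to [14] and [12], is a weaker demand. The work closest to ours is that of Cai, Low and Ma [4], whose regression bands may miss a small set of points and adapt in rate over a maximal range of Lipschitz classes. Estimating a quadratic functional is known to allow adaptation up to twice the assumed smoothness [13], and our exponents appear, up to logarithms, in identity testing under shape constraints [5]. To our knowledge, the dependence of the minimal width on $\alpha$ and $f$, and its exact constant, have not been determined.

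In this paper we determine them at regular densities, as defined below. For fixed $\alpha$, unimodality allows no improvement on the order $n^{-2/5}$ of the standard kernel method. Log-concavity allows the order $n^{-4/9}$ of [6], and nothing smaller. For $\alpha$ tending to zero sufficiently slowly we obtain the exact asymptotic width. In that regime the effective sample size is $n\alpha$, and the twicing estimator is efficient, constant included.

We borrow several devices. Our priors are of Ingster's type [11], the U-statistic follows [13], and converting a second moment of the bias into average coverage is the idea behind [2]. The main new step is a reduction, in both directions, to a Gaussian observation of the autocorrelation of the bias.

Section 2 presents an explicit interval estimator. Section 3 gives the optimal orders, Section 4 the exact width, and Section 5 some remarks. Proofs are in the appendices. We first fix the notation.

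Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R$, with distribution function $F$ and empirical distribution function $F_n$. A procedure gives a closed interval $\mathcal I(x)$, possibly empty or randomised, at each $x$. The indices of [6] are
$$P(f):=\int \Pr{}_f\{f(x)\in\mathcal I(x)\}f(x)\,dx,\qquad W(f):=\int \mathbb E_f|\mathcal I(x)|\,f(x)\,dx .$$
Let $\mathcal C_1$ contain all unimodal densities and $\mathcal C_2$ all log-concave ones. A procedure is *honest* if $P(f)\ge1-\alpha$ for every $f\in\mathcal C_k$. No smoothness or tail condition enters this requirement.

Let $\mathcal H_B$ contain the densities with four continuous derivatives such that $\|f^{(i)}\|_\infty\le B$ for $0\le i\le4$ and $\|f^{(4)}\|_2\le B$. Put
$$c_f:=|f'|\quad(k=1),\qquad c_f:=-f\,(\log f)''\quad(k=2).$$
We call $f$ *regular* if $f\in\mathcal C_k\cap\mathcal H_B$ for some $B$, and $c_f>0$ almost everywhere on $\{f>0\}$. Normal densities are regular for both $k$, and Student densities for $k=1$.

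## 2. The estimators

Let $K$ be the Gaussian kernel and $H:=2K-K*K$. The additive, or twicing, estimator of [6] is $\hat f_A(x):=n^{-1}\sum_iH_h(x-X_i)$, where $H_h:=H(\cdot/h)/h$. The Fourier transform of $H$ is $1-(1-e^{-t^2/2})^2$. Hence $\psi\mapsto\psi-H_h*\psi$ is a contraction of $L_2$. On $\mathcal H_B$ the bias is $O(h^4)$ in both $L_2$ and $L_\infty$.

We use three scales,
$$\ell:=(n\alpha)^{-2/(4k+1)},\qquad w:=\ell^k,\qquad h:=n^{-1/9}\alpha^{1/36}.$$
For $n^{-1/(4k+2)}\le\alpha<1$ they satisfy
$$n\alpha w^2\ell^{1/2}=1,\quad n^{-2/5}\le\ell\le\min(\alpha^2,n^{-1/5}),\quad h\ge n^{-1/8},\quad h^8\le\alpha^{10/9}w^2,\quad nhw^2\ge\alpha^{-1/2}.\tag{1}$$

Let $U:=\ell^{-1}1_{[-\ell,0]}$, so that $u:=U*f$ is the average of $f$ over $[x,x+\ell]$. Write $u_-,u_0,u_+$ for the values of $u$ at $x-\ell,x,x+\ell$. By Lemma A, away from the mode $y=f(x)$ satisfies
$$\min(u_-,u_0)\le y\le\max(u_-,u_0),\tag{2}$$
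and under log-concavity also
$$y(u_-+u_0)\ge2u_-u_0,\qquad y^2u_+\le u_0^3.\tag{3}$$

We estimate $u$ by $\hat u:=U*\hat f_A$. With $D:=U-U*H_h$, the integrated squared bias of $\hat u$ has the unbiased estimator
$$\hat Q:=\frac1{n(n-1)}\sum_{i\ne j}\int D(x-X_i)D(x-X_j)\,dx .$$
Set $\Lambda:=\log(30/\alpha)$ and
$$\hat M:=\ell^{-1}\Big[\sup_x\{F_n(x+\ell)-F_n(x)\}+(2\Lambda/n)^{1/2}\Big],$$
$$s:=\Big[\frac{50\hat M}{\alpha}\Big\{\max(\hat Q,0)+\frac{\hat M^{1/2}}{n\ell^{1/2}}\Big\}\Big]^{1/2}+\Big(\frac{\hat M\Lambda}{nh}\Big)^{1/2}+\frac{\Lambda}{nh}.$$

If $\hat M\ell\le\alpha/10$, let $\mathcal I_0(x)$ be the closed convex hull of those $y$ that satisfy (2), and (3) when $k=2$, for some nonnegative triple within $s$ of $(\hat u_-,\hat u_0,\hat u_+)$ in each coordinate. Otherwise let $\mathcal I_0(x):=[0,1/\Delta]$, where $\Delta$ is the length of the shortest interval containing five observations.

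## 3. Confidence interval estimation

**Theorem 3.1:** *Let $n^{-1/(4k+2)}\le\alpha<1$. For $n$ above an absolute constant, $\mathcal I_0$ is honest. For $n$ above a constant depending only on $B$,*
$$\mathbb E_f|\mathcal I_0(x)|^2\le C_B\,w^2\qquad\text{for all }x\text{ and all }f\in\mathcal H_B .$$
*In particular $W(f)=O\{(n\alpha)^{-2k/(4k+1)}\}$.*

**Proof:** See Appendix B. □

This order cannot be improved, even by a procedure designed for one particular $f$.

**Theorem 3.2:** *Fix $\alpha\in(0,1)$ and a regular $f$. Every sequence of honest procedures satisfies*
$$\liminf_{n\to\infty} n^{2k/(4k+1)}W(f)>0 .$$

**Proof:** See Appendix C. □

## 4. The minimal width

Let $\mathcal G_k$ contain the functions $g\in C_c^\infty(\mathbb R)$ with $g^{(k)}\le1$. For $a,b\ge0$ put
$$r_g(t):=\int g(v)g(v+t)\,dv,\qquad N_g(a,b):=\operatorname{Leb}\{t:g(t)\notin[-a,b]\}.$$
For a finitely supported positive measure $\lambda$ on $\mathcal G_k$, let $r_\lambda$ and $N_\lambda$ be the $\lambda$-integrals of these quantities. Under $\mathbb P_\lambda$ we observe
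$$dZ(t)=r_\lambda(t)\,dt+d\beta(t),\qquad t>0,$$
where $\beta$ is Brownian motion. Norms and inner products of the $r_\lambda$ are those of $L_2(0,\infty)$.

A *rule* is a possibly randomised function $(a,b)$ of $Z$. It is *feasible* if $\mathbb E_\lambda N_\lambda(a,b)\le1$ for every $\lambda$. Define
$$\kappa_k:=\inf\{\mathbb E_0(a+b):(a,b)\text{ feasible}\},\qquad 
\Psi_k(f):=\Big\{\int_{f>0}(f^{8k+1}c_f)^{1/(5k+1)}\Big\}^{(5k+1)/(4k+1)} .$$

**Theorem 4.1:** *We have $0<\kappa_k<\infty$, and $1.1<\kappa_1<3.1$. Assume that $\alpha=\alpha_n\to0$ and $n\alpha^{4k+2}\to\infty$.*

*(a) For every regular $f$ and every sequence of honest procedures,*
$$\liminf\,(n\alpha)^{2k/(4k+1)}W(f)\ge\kappa_k\Psi_k(f).$$

*(b) For every $B$ and $\varepsilon>0$ there is one sequence of randomised procedures, honest for all large $n$, such that for every regular $f\in\mathcal H_B$*
$$\limsup\,(n\alpha)^{2k/(4k+1)}W(f)\le\kappa_k\Psi_k(f)+\varepsilon .$$

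**Proof:** See Appendix D for (a), Appendices E–G for (b), and Appendix H for the constants. □

On most of the probability mass, the intervals in (b) are $\hat f_A(x)$ plus data-driven offsets, intersected with a conservative version of $\mathcal I_0$. The offsets are proportional to $f^{1/2}|f'|^{1/6}$ when $k=1$, and to $f^{7/11}|(\log f)''|^{1/11}$ when $k=2$, with $f$ replaced by a close approximation. The usual variance-based profile is $f^{1/2}$.

### 4.1. The normal reference

For the standard normal density $\phi$ we have $\Psi_1(\phi)\approx0.30$ and $\Psi_2(\phi)\approx0.36$. Since Theorem 3.2 holds for every $\alpha<1$, it gives the first two of the following consequences. The third follows from Theorem 4.1(a).

- If $W(\phi)=O(n^{-4/9})$, as for fourth-order normal reference intervals, then the infimum of $P$ over unimodal densities tends to zero.
- If further bias reduction gives $W(\phi)=o(n^{-4/9})$, then the infimum of $P$ over log-concave densities also tends to zero.
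- If $W(\phi)=O(n^{-4/9})$, then the infimum of $P$ over log-concave densities stays bounded away from one.

## 5. Concluding remarks

Under the criteria of [6], fourth-order bias reduction is enough for both shape constraints. In the regime of Theorem 4.1, neither a higher-order estimator nor a procedure tailored to $f$ can improve on the limiting constant. Confidence is expensive, since the width grows as a power of $1/\alpha$ rather than as $\{\log(1/\alpha)\}^{1/2}$.

We have no closed form for $\kappa_k$, and for fixed $\alpha$ we obtain only the order of the width. The constants in $\mathcal I_0$ are conservative, and the procedure in Theorem 4.1(b) is a theoretical construction. We do not claim that the intervals of [6] are themselves honest over $\mathcal C_2$.

## Appendix A. Lemma A

*Let $\ell>0$ and $y=f(x)$. If $f$ is unimodal, (2) holds whenever $x$ is farther than $\ell$ from a given mode. If $f$ is log-concave, (3) holds for every $x$.*

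**Proof:** The first claim follows from monotonicity on either side of the mode.

If $u_-u_0>0$, then $x$ is interior to the support and $f(x+t\ell)\le ye^{zt}$ for some $z$ and all $t$. Integration gives $y(1/u_-+1/u_0)\ge z\coth(z/2)\ge2$.

If $yu_+>0$, write $f(x+\ell)=ye^z$ and $c=(e^z-1)/z\ge e^{z/2}$. Concavity of $\log f$ gives $u_0\ge yc$ and $u_+\le ye^zc$. Hence $u_0^3\ge y^2u_+$. The remaining cases are trivial. □

## Appendix B. Proof of Theorem 3.1

We use Bernstein's inequality [3] and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\Pr(\|F_n-F\|_\infty>d)\le2e^{-2nd^2}$.

Put $M:=\sup u$, $Q:=\|u-\mathbb E\hat u\|_2^2=\mathbb E\hat Q$ and $\tau:=M^{1/2}/(n\ell^{1/2})$. With $\check D(x):=D(-x)$, Jensen's inequality gives
$$\int(\check D*\psi)^2f\le\int(\psi-H_h*\psi)^2u\le M\|\psi\|_2^2 .$$
Take $\psi=D*f$ and $\psi=D(\cdot-y)$ in Hoeffding's variance formula. Since $\|D\|_2^2\le1/\ell$ and $M\ell\le1$,
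$$\operatorname{VAR}\hat Q\le4MQ/n+4M/(n^2\ell)\le4\tau(Q+\tau).$$
For $m\ge\tau$ and every real $y$,
$$\frac1{\max(y,\tau)}\le\frac1m-\frac{y-m}{m^2}+\frac{(y-m)^2}{m^2\tau}.$$
With $y=\hat Q+\tau$ and $m=Q+\tau$ this yields
$$\mathbb E\big[Q/\{\max(\hat Q,0)+\tau\}\big]\le5.\tag{4}$$

*Coverage.* There are five contributions to $1-P$.

1. By DKW, $\Pr(\hat M<M)\le\alpha/15$. Otherwise $s$ is at least its value computed with $M$.
2. Choose $t>0$ with $\Pr\{f(X_1)>t\}\le\alpha/10\le\Pr\{f(X_1)\ge t\}$. The interval $\{f\ge t\}$ has length at most $1/t$. As $n\alpha\ge n^{5/6}$, for large $n$ it contains five observations with probability at least $1-\alpha/10$. So $[0,1/\Delta]$ contributes at most $\alpha/5$.
3. If $M\le\hat M\le\alpha/(10\ell)$, the points within $\ell$ of the mode have mass at most $\alpha/5$. Elsewhere Lemma A applies and $f\le M$.
4. The summands of $\hat u$ are bounded by $1/h$. Their variance is at most $M\|H\|_2^2/h\le M/(2h)$. By Bernstein's inequality, $|\hat u-\mathbb E\hat u|$ exceeds $\{M\Lambda/(nh)\}^{1/2}+\Lambda/(nh)$ at one of the three points with probability at most $6e^{-\Lambda}=\alpha/5$.
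5. Let $s_1$ be the first term of $s$, computed with $M$. The set where $|u-\mathbb E\hat u|>s_1$ has length at most $Q/s_1^2$. By (4), its three translates contribute at most $3M\,\mathbb E(Q/s_1^2)\le3\alpha/10$.

The sum is less than $\alpha$.

*Width.* Let $f\in\mathcal H_B$. By DKW and (1), $\hat M\le B+1$ except with probability $2\exp(-n^{1/5}/8)$. On the exceptional event the width is at most $1/\Delta$ plus a power of $n$. Since $\Pr(\Delta\le t)\le n^5(Bt)^4$, Hölder's inequality shows that this event is negligible.

Off that event, $\hat M\ell\le\alpha/10$ for large $n$. Put $e:=s+w+\max|\hat u-u|$, with the maximum over the three points. From $Q\le Ch^8$, the variance bounds and (1), the second moment of $e$ off the exceptional event is $O(w^2)$. For $k=1$, (2) gives $|y-f(x)|\le Ce$.

For $k=2$ put $p:=\ell f'(x)$. Up to $O(e)$, every allowed triple equals
$$\big(f(x)-p/2,\ f(x)+p/2,\ f(x)+3p/2\big).$$
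Nonnegativity of $f$ implies $f'^2\le2Bf$, so $p^2\le Cef(x)$. If $f(x)\le C'e$, then (2) gives $y=O(e)$. Otherwise, for $C'$ large, expand the bounds $2u_-u_0/(u_-+u_0)$ and $u_0^{3/2}u_+^{-1/2}$ of (3) about $f(x)$. The terms linear in $p$ cancel, and both bounds equal $f(x)+O\{e+(p^2+e^2)/f(x)\}=f(x)+O(e)$. □

## Appendix C. Proof of Theorem 3.2

Put $\epsilon:=(1-\alpha)/4$. Choose a finite union $J$ of compact intervals, of mass above $1-\epsilon$, on which $f$ and $c_f$ are positive. Fill it with cells $[x_j,x_j+\ell)$. Take $g\in C_c^\infty(0,1)$ with $\int g=0$ and $|g|\ge\eta>0$ off a set of length $\epsilon$. Let
$$f_\theta:=f+\delta w\sum_j\theta_j\,g\{(\cdot-x_j)/\ell\},$$
with the $\theta_j$ independent and uniform on $[-1,1]$. For small $\delta$ and large $n$, all these densities belong to $\mathcal C_k$.

Fix $j$. Compare the joint law of the sample and $\theta_j$ with the law under which the sample comes from $f$, independently of $\theta_j$. Let $\theta'$ be a copy of $\theta$ that is independent except that $\theta_j'=\theta_j$. Then, for some $0\le\beta_i\le C\delta^2w^2\ell$,
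$$1+\chi^2=\mathbb E\Big(1+\sum_i\theta_i\theta_i'\beta_i\Big)^n\le\exp\Big(n\beta_j+\tfrac12n^2\sum_i\beta_i^2\Big)\le\exp\{o(1)+C\delta^4\}.$$
For small $\delta$ the total variation distance is therefore at most $\epsilon$.

At a point of cell $j$ where $|g|\ge\eta$, the coverage averaged over $\theta$ is then at most $\epsilon+\mathbb E_f|\mathcal I(x)|/(2\delta\eta w)$. The other points have mass at most $2\epsilon+o(1)$, and $\|f_\theta-f\|_1\to0$ uniformly. Honesty gives $1-\alpha\le3\epsilon+o(1)+W(f)/(2\delta\eta w)$. □

## Appendix D. Proof of Theorem 4.1(a)

*Cells.* This construction is also used for (b). Fix a regular $f_0$ and write $c_0:=c_{f_0}$. Let $J$ be a finite union of compact intervals on which $f_0$ and $c_0$ are positive. Let $\Psi_J$ be $\Psi_k(f_0)$ with the integral restricted to $J$, and put
$$\omega:=(\Psi_J^kf_0^{3k}c_0)^{1/(5k+1)},\qquad\zeta:=(\omega/c_0)^{1/k}.$$
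Then $\int_J\omega f_0=\Psi_J$ and $\omega^5\zeta=\Psi_Jf_0^3$.

Given $L$ with $L\ell\to0$, fill $J$, up to length $O(L\ell)$, with consecutive cells $\Omega_j=[x_j,x_j+L\ell_j)$, where $\ell_j:=\ell\zeta(x_j)$. The coordinate on $\Omega_j$ is $t_j(x):=(x-x_j)/\ell_j$. It is replaced by $L-t_j(x)$ if $k=1$ and $f_0'>0$ there. Put
$$w_j:=w\omega(x_j),\quad\mu_j:=\frac{nw_j^2\ell_j}{f_0(x_j)},\quad p_j:=\frac{\alpha\omega(x_j)}{\Psi_J},\quad\pi_j:=\frac{f_0(x_j)\ell_j}{\alpha}.$$
Then $w_j/\ell_j^k=c_0(x_j)$, and $\mu_j$ has the order of $\mu:=\ell^{1/2}/\alpha\to0$. By (1), $\pi_j=\mu_j^2p_j$. Hence
$$L\sum_j\mu_j^2p_j^2=L\sum_j\pi_j^2/\mu_j^2=\sum_jL\ell_j\,\omega(x_j)f_0(x_j)/\Psi_J\to1.\tag{5}$$

*Priors.* Take $L:=\alpha^{-1/2}$. Among the $g\in\mathcal G_k$ with $\int g=0$ and $\max g^{(k)}<1$, choose a countable set $\mathcal G^0$ that is dense in $L_1\cap L_2$. Let $\lambda$ have finitely many rational masses on $\mathcal G^0$, carried by functions supported in $[-\rho,\rho]$.

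Independently in each cell, draw $(g,v)$ from the subprobability measure $p_j\lambda(dg)\,dv$ on $\rho\le v\le L-\rho$, and put $V_j:=g(\cdot-v)$. With the remaining probability, which is $1-O(\alpha L)$, put $V_j:=0$. Let $G_j:=V_j-\mathbb EV_j$.

The function $\mathbb EV_j$ vanishes on $[2\rho,L-2\rho]$, and it and its derivatives are $O(\alpha)$. The function $f_G$, equal to $f_0+w_jG_j\circ t_j$ on $\Omega_j$ and to $f_0$ elsewhere, is therefore a density for large $n$. It lies in $\mathcal C_k$. Indeed, on the cells $G_j^{(k)}$ stays below a constant smaller than one, so $f_G'$ keeps the sign of $f_0'$ if $k=1$, and $f_G'^2/f_G-f_G''>0$ if $k=2$.

*Likelihood ratios.* Draw a Poisson number of observations with mean $n':=n+n^{2/3}$, and apply the procedure to the first $n$. If there are fewer, report $\{f_0(x)\}$. This adds $o(\alpha)$ to the noncoverage and does not increase $W(f_0)$.

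The cells are now independent. Let $\mathcal L_j(G)$ be the likelihood ratio in cell $j$ relative to $f_0$, and let $1+\xi_j$ be its prior mean. For two measures $\lambda,\lambda'$, with independent draws $G_j,G_j'$,
$$\mathbb E_{f_0}\xi_j\xi_j'=\mathbb E\exp\{\mu_j\langle G_j,G_j'\rangle_j\}-1=\tfrac12\mu_j^2\,\mathbb E\langle G_j,G_j'\rangle_j^2\,\{1+O(\mu)\}.$$
Here $\langle\cdot,\cdot\rangle_j$ is the inner product on $(0,L)$ with a weight that tends to one uniformly. We have used that it is bounded and that $\mathbb EG_j=0$.

For $t\in[2\rho,L-2\rho]$, the covariance of $G_j(t)$ and $G_j(t')$ is $p_jr_\lambda(t-t')$. For other $t$ it is $O(\alpha)$ and vanishes off a set of pairs of bounded area. Thus $\mathbb E\langle G_j,G_j'\rangle_j^2=p_j^2L\{2\langle r_\lambda,r_{\lambda'}\rangle+o(1)\}$, and (5) gives
$$\sum_j\mathbb E_{f_0}\xi_j\xi_j'\to\langle r_\lambda,r_{\lambda'}\rangle .$$

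With $m_i:=n'\int_{\Omega_j}(w_jG\circ t_j/f_0)^if_0$, the Poisson moment formula gives
$$\mathbb E_{f_0}\{\mathcal L_j(G)-1\}^4=e^{6m_2+4m_3+m_4}-4e^{3m_2+m_3}+6e^{m_2}-3=m_4+O(m_2^2).$$
The support of $G$ has bounded length and $w^2\le\mu$, so
$$\|\mathcal L_j(G)-1\|_4\le C\mu^{1/2}\|G\|_\infty.\tag{6}$$
Minkowski's inequality gives $\|\xi_j\|_4\le C\mu^{1/2}\alpha L$. Therefore
$$\sum_j\mathbb E_{f_0}\xi_j^4\le C(L\ell)^{-1}\mu^2\alpha^4L^4=C\alpha^{1/2}\to0 .$$
By Lyapunov's theorem and the expansion of the logarithm, the ratios $\prod_j(1+\xi_j)$ converge in law under $f_0$, jointly in $\lambda$, to
$$\mathcal L^\lambda:=\exp\Big(\int r_\lambda\,dZ-\tfrac12\|r_\lambda\|^2\Big)=\frac{d\mathbb P_\lambda}{d\mathbb P_0},\qquad Z\sim\mathbb P_0 .$$
Also $\max_j|\xi_j|\to0$ in probability, so omitting any one factor leaves the limit unchanged.

*The limiting rule.* Pass to a subsequence on which $W(f_0)/w$ tends to its lower limit, which we may assume finite. Draw an independent point $x^*$ with density $\omega f_0/\Psi_J$ on $J$. With probability tending to one it lies in a cell $\Omega_j$. Let $a_n,b_n\ge0$ be minimal such that
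$$\mathcal I(x^*)\subset f_0(x^*)+w_j[-a_n,b_n].$$
Under $f_0$, this interval contains $f_0(x^*)$ with probability $1-O(\alpha)$, and then $a_n+b_n=|\mathcal I(x^*)|/w_j$. So $(a_n,b_n)$ is tight. Along a further subsequence it converges, jointly with the countably many likelihood ratios, to some $(a,b)$. Fatou's lemma gives
$$\Psi_J\,\mathbb E_0(a+b)\le\liminf W(f_0)/w.\tag{7}$$
The conditional law of $(a,b)$ given the $\mathcal L^\lambda$ defines a rule. It remains to show that this rule is feasible.

Take $x\in\Omega_j$ with $t=t_j(x)\in[2\rho,L-2\rho]$, and define $a_n,b_n$ at $x$. The prior probability of missing $f_G(x)$ is at least
$$p_j\iint\mathbb E_{f_0}\Big[\prod_{i\ne j}(1+\xi_i)\,\mathcal L_j(G)\,1\{g(t-v)\notin[-a_n,b_n]\}\Big]\lambda(dg)\,dv .$$
Truncate the product at a constant $m$. By (6), we may then replace $\mathcal L_j(G)$ by one at a cost of $o(p_j)$. Integrate with respect to $f_G(x)\,dx=\{1+o(1)\}f_0(x)\,dx$ and divide by $\alpha$. The ends of the cells have mass $O(1/L)$, so honesty yields
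$$\mathbb E_{f_0}\Big[\min\Big\{\prod_{i\ne j}(1+\xi_i),m\Big\}N_\lambda(a_n,b_n)\Big]\le1+o(1),$$
where $j$ is now the cell of $x^*$. Since $N_\lambda$ is lower semicontinuous, letting $n\to\infty$ and then $m\to\infty$ gives $\mathbb E_0[\mathcal L^\lambda N_\lambda(a,b)]\le1$.

Every $g\in\mathcal G_k$ is an $L_2$ limit of members of $\mathcal G^0$ with bounded $L_1$ norms. To see this, take a smooth compactly supported density $\varphi$ and approximate
$$(1-1/m)\Big\{g-m^{-1}\varphi(\cdot/m)\int g\Big\}.$$
Along such a sequence the functions $r$ converge in $L_2$ by Young's inequality, and the lower limit of $N(a,b)$ is at least $N_g(a,b)$. Fatou's lemma extends the inequality to every $\lambda$.

The rule is thus feasible, and (7) gives $\liminf W(f_0)/w\ge\kappa_k\Psi_J$. Finally let $J$ increase. □

## Appendix E. Lemma E

Fix $0<\epsilon<1/10$, and $\eta\le\epsilon/80$ with $1/\eta$ an integer. For integer $L$, let $\Pi$ project $L_2(0,L)$ onto step functions with steps of length $\eta$. Define
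$$\mathcal M_\gamma(a,b):=\operatorname{Leb}\{t\in[\epsilon L,L-\epsilon L]:\gamma(t)/(1+\epsilon)\notin[-a-\epsilon,b+\epsilon]\}.$$

*For every $\epsilon'>0$ there are $L$ and a finite-rank operator $S$ on $L_2(0,L)$, with bounded kernel, norm below one and range in $C_c^\infty(0,L)$, with the following property. If $\gamma^{(k)}\le1+\epsilon/2$ in the sense of distributions, then*

1. $\mathcal M_\gamma(0,0)\le700\,\epsilon^{-2}\|\Pi\gamma\|^2$;
2. $\|S\gamma\|^2\le C(1+\|\Pi\gamma\|^2)$, *with $C$ independent of $\gamma$*;
3. $\mathcal M_\gamma(a,b)\le N_{S\gamma}(a,b)1\{S\gamma\in\mathcal G_k\}+\epsilon'\|\Pi\gamma\|^2$ *for all $a,b\ge0$.*

**Proof:** For $t\in(1,L-1)$, let $m(t)$ be the maximum of $|\Pi\gamma|$ over the seven steps centred on the step containing $t$. The function $\gamma-2(\cdot-t)^k/k!$ is nonincreasing or concave, and its averages on these steps are bounded in modulus by $m(t)+8\eta$.

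Such a function is bounded on the middle step by five times that amount. In the concave case, interpolate between points of steps 3 and 5 where it equals its average, and extrapolate from such points of steps 1 and 3. Hence
$$|\gamma(t)|\le5m(t)+\epsilon/2.\tag{8}$$
Counting the steps on which $|\Pi\gamma|>\epsilon/10$ proves 1. It also shows that $\mathcal M_\gamma=0$ unless $\|\Pi\gamma\|^2\ge\eta\epsilon^2/100$.

Claim 3 is trivial if $\|\Pi\gamma\|^2\ge L/\epsilon'$, so consider the other $\gamma$. By (8), they are $O(L^{1/2})$ on $(1,L-1)$. If $k=2$, the upper bound on $\gamma''$ makes $\gamma'$ also $O(L^{1/2})$ on $(2,L-2)$.

Take a smooth cutoff $0\le\chi\le1$ that equals one on $[\epsilon L,L-\epsilon L]$, is supported in $[\epsilon L/2,L-\epsilon L/2]$, and has derivatives $O(1/L)$. Fix $L$ so large that $(\chi\gamma)^{(k)}\le1+3\epsilon/4$. These functions $\chi\gamma$ have uniformly bounded variation, so they form a precompact set in $L_2$. Put
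$$S\gamma:=(1+\epsilon)^{-1}\varphi*\Pi'(\chi\gamma).$$
Here $\varphi$ is a narrow smooth probability kernel, and $\Pi'$, chosen after $\varphi$, projects onto a fine grid.

By precompactness, $\|S\gamma-\chi\gamma/(1+\epsilon)\|$ can be made uniformly small. So can $\|\varphi^{(k)}*\{\Pi'(\chi\gamma)-\chi\gamma\}\|_\infty$, which gives $S\gamma\in\mathcal G_k$. By Chebyshev's inequality,
$$\mathcal M_\gamma(a,b)\le N_{S\gamma}(a,b)+\epsilon^{-2}\|S\gamma-\chi\gamma/(1+\epsilon)\|^2 .$$
Making the last term at most $\epsilon'\eta\epsilon^2/100$ proves 3. Claim 2 follows from (8) and $\|S\gamma\|\le\|\chi\gamma\|$. □

## Appendix F. Lemma F

Use the cells of Appendix D with $L$ fixed. For the sampling density $f$, put $q:=\mathbb E\hat f_A=H_h*f$, and define $\gamma_j$ on $(0,L)$ by $\gamma_j\circ t_j=(f-q)/w_j$. For a symmetric operator $A$ on $L_2(0,L)$ with bounded kernel, let
$$\mathcal A_0(x,x'):=\sum_j\frac{\pi_j}{w_j^2\ell_j^2}A\{t_j(x),t_j(x')\}1\{x,x'\in\Omega_j\}.$$
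Obtain $\mathcal A$ by applying $\psi\mapsto\psi-H_h*\psi$ to each variable. The U-statistic $T(A)$ with kernel $\mathcal A$ has mean $\sum_j\pi_j\langle\gamma_j,A\gamma_j\rangle$.

*Suppose that $f=f_n\to f_\infty$ uniformly on a neighbourhood of $J$, with $f_\infty$ continuous and positive. The linear Hoeffding component of $T(A)$ has variance at most*
$$C\ell^{1/2}\sum_j\pi_j\|A\gamma_j\|^2+o(1).$$
*The degenerate component is asymptotically normal, and its variance tends to*
$$2\sigma^2\|A\|_{HS}^2/L,\qquad\sigma^2:=\int_J(f_\infty/f_0)^2\omega f_0/\Psi_J .$$

**Proof:** If either argument lies outside the neighbourhood, $\mathcal A$ is smaller than every power of $1/n$. Inside it, $f$ is bounded. The linear component thus has variance at most $Cn^{-1}\|\mathcal A_0(f-q)\|_2^2+o(1)$. Now
$$\|\mathcal A_0(f-q)\|_2^2=\sum_j\frac{\pi_j^2}{w_j^2\ell_j}\|A\gamma_j\|^2,$$
and $\pi_j/(w_j^2\ell_j)=O(n\ell^{1/2})$ by (1). This proves the first claim.

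The operator norm of $\mathcal A_0$ is $O(n\ell^{1/2})$. Convolution with $H_h$, restricted to $L_2(J)$, has Hilbert–Schmidt norm $O(h^{-1/2})$. Hence $\|\mathcal A-\mathcal A_0\|_{HS}=O\{n(\ell/h)^{1/2}\}=o(n)$, and we may replace $\mathcal A$ by $\mathcal A_0$ in the degenerate component.

Let $\Gamma$ be the doubly centred version of $\mathcal A_0/n$. The centring terms are $O(\ell^{1/2})$. By (5),
$$2\,\mathbb E\Gamma(X_1,X_2)^2=2\|A\|_{HS}^2\sum_j\frac{\pi_j^2}{\mu_j^2}\frac{f_\infty(x_j)^2}{f_0(x_j)^2}+o(1)\to\frac{2\sigma^2\|A\|_{HS}^2}{L}.$$

For $A\ne0$, Theorem 1 of [8] gives asymptotic normality provided that
$$\mathbb E\Gamma_2(X_1,X_2)^2+n^{-1}\mathbb E\Gamma(X_1,X_2)^4\to0,\qquad\Gamma_2(x,x'):=\mathbb E\,\Gamma(X_1,x)\Gamma(X_1,x').$$
The quantile transformation allows the density to depend on $n$. If $x,x'$ share a cell, then $\Gamma=O(\ell^{-1/2})$ and $\Gamma_2=O(1)$. Otherwise $\Gamma=O(\ell^{1/2})$ and $\Gamma_2=O(\ell)$. The displayed sum is therefore $O\{\ell+(n\ell)^{-1}\}$. □

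## Appendix G. Proof of Theorem 4.1(b)

We first construct a procedure that is honest over all of $\mathcal C_k$ and nearly optimal near one regular $f_0\in\mathcal H_B$. We then select $f_0$ from the data.

*Construction.* Fix $\epsilon$ and $\eta$ as in Lemma E. Choose a feasible rule with $\mathbb E_0(a+b)\le\kappa_k+\epsilon$, and choose $J$ with $f_0$-mass above $1-\epsilon$. Let $J^+$ be a slightly larger union of compact intervals, containing $J$ in its interior, on which $f_0$ and $c_0$ remain positive. Put
$$R:=5600/(\epsilon^2\eta),\qquad\epsilon':=\epsilon/(2R),$$
and take $L$ and $S$ from Lemma E. A small $\delta>0$ is chosen last.

Let $\mathcal V\subset L_2(0,\infty)$ be the finite-dimensional span of the functions $r_{S\gamma}$. For $\psi\in\mathcal V$ put $A_\psi:=S^*K_\psi S$, where $K_\psi$ has kernel $\psi(|t-t'|)/2$. Then $\langle\gamma,A_\psi\gamma\rangle=\langle r_{S\gamma},\psi\rangle$. Since $\|K_\psi\|_{HS}^2\le L\|\psi\|^2/2$ and $\|S\|<1$, the quadratic form
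$$\Sigma(\psi):=2\|A_\psi\|_{HS}^2/L$$
is strictly below the identity form $I$.

Define $Y\in\mathcal V$ by $\langle Y,\psi\rangle=T(A_\psi)$, so that $\mathbb EY=\sum_j\pi_jr_{S\gamma_j}$. Add to $Y$ an independent Gaussian vector in $\mathcal V$ with covariance $I-\Sigma$, and independent white noise on $\mathcal V^\perp$. Treat the result as $dZ$ and apply the rule to obtain $(a,b)$.

Let $\mathcal I_0$ now have level $1-\epsilon\alpha$, and define the event
$$\mathcal E:=\{\|\hat f_A-f_0\|_{C^k(J^+)}\le\delta,\ T(\Pi)\le R\}.$$
On $\mathcal E$, at points $x\in\Omega_j$ with $t_j(x)\in[\epsilon L,L-\epsilon L]$, report
$$\mathcal I_0(x)\cap\big\{\hat f_A(x)+(1+\epsilon)w_j[-a-2\epsilon,b+2\epsilon]\big\}.$$
In every other case report $\mathcal I_0(x)$.

*Reduction to nearby densities.* Take any sequence $f=f_n\in\mathcal C_k$. It suffices to bound $1-P$ along a suitable subsequence of each subsequence.

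Integration by parts gives $\|\hat f_A-q\|_{C^2}\le Ch^{-3}\|F_n-F\|_\infty$. By DKW and (1), $\Pr(\mathcal E)=o(\alpha)$ unless $\|q-f_0\|_{C^k(J^+)}\le2\delta$. We may therefore assume this bound. By the Arzelà–Ascoli theorem we may also assume $q\to f_\infty$ in $C^{k-1}(J^+)$. As $f-q\to0$ against smooth test functions, the averages of $f$ on fixed subintervals of $J^+$ converge to those of $f_\infty$.

If $k=1$, then $f_\infty$ is strictly monotone on each component of $J^+$. Near $J$, the density $f$ is therefore eventually monotone in the same direction as $f_0$, and it converges uniformly.

If $k=2$, then (3) with a small fixed interval length gives uniform convergence near $J$. Concavity of $\log f$ then gives uniform convergence of $f'$. Also $f''\le f'^2/f$ in the sense of distributions.

In both cases, for small $\delta$ and large $n$,
$$\gamma_j^{(k)}\le1+\epsilon/2,\qquad f\le(1+\epsilon)f_0(x_j)\ \text{ on }\Omega_j,\qquad\sigma^2=1+O(\delta).$$

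*Coverage.* By Bernstein's inequality and (1), $|\hat f_A(x)-q(x)|>\epsilon w_j$ has probability at most $2\exp(-c\alpha^{-1/2})=o(\alpha)$, uniformly on the cells. Consequently
$$\frac{1-P(f)}\alpha\le\epsilon+(1+\epsilon)\,\mathbb E\Big[1\{T(\Pi)\le R\}\sum_j\pi_j\mathcal M_{\gamma_j}(a,b)\Big]+o(1).\tag{9}$$
Put $\theta:=\mathbb ET(\Pi)=\sum_j\pi_j\|\Pi\gamma_j\|^2$. By Lemma E, the sum in (9) is at most $700\theta/\epsilon^2$. Since $\|\Pi\|_{HS}^2=L/\eta$, Lemma F gives
$$\operatorname{VAR}T(\Pi)\le4/\eta+C\ell^{1/2}\theta.\tag{10}$$

If $\theta\ge2R$, Chebyshev's inequality bounds the expectation in (9) by $5600/(\epsilon^2\eta R)+o(1)=1+o(1)$.

Suppose that $\theta<2R$. Define $\lambda$ by placing mass $\pi_j$ at $S\gamma_j$ when $S\gamma_j\in\mathcal G_k$. Otherwise place mass $m_j^2\pi_j$ at $S\gamma_j/m_j$, where $m_j:=\max(S\gamma_j)^{(k)}$. Then $r_\lambda=\mathbb EY$, and Lemma E gives
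$$\sum_j\pi_j\mathcal M_{\gamma_j}(a,b)\le\min\{N_\lambda(a,b)+\epsilon,\ 1400R/\epsilon^2\}.$$

By claim 2 of Lemma E and $\sum_j\pi_j=O(1/\alpha)$, the linear component of $Y$ has variance $O(\ell^{1/2}/\alpha)+o(1)\to0$. Lemma F and the Cramér–Wold device show that $Y-r_\lambda$ converges in law to $N(0,\sigma^2\Sigma)$. After the nondegenerate Gaussian vector is added, Scheffé's lemma gives convergence in total variation, to $N\{0,I+(\sigma^2-1)\Sigma\}$.

The space $\mathcal V$ was fixed before $\delta$. For small $\delta$ and large $n$, the law of $Z$ is therefore within $\epsilon^3/(1400R)$ of $\mathbb P_\lambda$ in total variation. By feasibility, the expectation in (9) is at most $1+2\epsilon$.

Thus $1-P\le(1+5\epsilon)\alpha$ throughout $\mathcal C_k$ for large $n$. Replacing $\alpha$ by $\alpha/(1+5\epsilon)$ makes the procedure honest, and multiplies $w$ by $1+O(\epsilon)$.

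*Width.* Let $f\in\mathcal H_B$ be regular, with $\|f-f_0\|_{C^k(J^+)}<\delta/3$. The first condition in $\mathcal E$ holds with probability tending to one. By (1),
$$\sum_j\pi_j\|\gamma_j\|^2\le C\|f-q\|_2^2/(\alpha w^2)\le C\alpha^{1/9}\to0 .$$
So $\theta\to0$ and $\mathbb EY\to0$. By (10) and the total variation bound, we may couple $Z$ with an observation from $\mathbb P_0$ so that the two agree and $\mathcal E$ holds, except with probability $2\epsilon^2+o(1)$.

On that exceptional event, and on the set of mass at most $4\epsilon+o(1)$ where no intersection is taken, bound the width by $|\mathcal I_0|$. By Theorem 3.1 its root mean square is at most $C_B\epsilon^{-1/2}w$. Therefore
$$\limsup W(f)/w\le\{1+O(\epsilon)\}(\kappa_k+5\epsilon)\int_J\omega f+C_B\epsilon^{1/2}.$$
For small $\delta$ we have $\int_J\omega f\le(1+\epsilon)\Psi_k(f)$. Also $\Psi_k$ is bounded on the regular members of $\mathcal H_B$, since $c_f\le3B$. For $\epsilon$ small, depending only on $B$ and $\varepsilon$, the right side is at most $\kappa_k\Psi_k(f)+\varepsilon$.

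*Selection of $f_0$.* On $\mathcal H_B$, uniform convergence of distribution functions implies convergence in $C^2$. The last bound therefore holds for all regular $f\in\mathcal H_B$ within some Kolmogorov distance $2d(f_0)>0$ of $f_0$. By separability, countably many open balls, with centres $f_i$ and radii $d(f_i)$, cover the regular members of $\mathcal H_B$.

Set aside $\lfloor n^{1/2}\rfloor$ observations. Choose the least $i$ such that their empirical distribution lies in ball $i$ and procedure $i$ is honest at the remaining sample size. Apply that procedure to the remaining observations, or apply $\mathcal I_0$ if there is no such $i$. Independence preserves honesty.

For each regular $f\in\mathcal H_B$, with probability tending to one the chosen index lies in a fixed finite set of indices for which the width bound holds. All the procedures report subsets of the same $\mathcal I_0$, so the complementary event contributes $o(w)$. □

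## Appendix H. The constants $\kappa_k$

Finiteness follows from Theorem 3.1 and Appendix D. For positivity, choose $\lambda$ with $N_\lambda(1,1)\ge2$. A feasible rule has $\mathbb P_\lambda(a+b>1)\ge1/2$. The Neyman–Pearson lemma then gives $\kappa_k\ge\Phi(-\|r_\lambda\|)>0$, where $\Phi$ is the standard normal distribution function.

Now let $k=1$. Take $g(t)=t-\operatorname{sign}t$ on $[-1,1]$, and zero elsewhere. Its mollifications lie in $\mathcal G_1$, so by Fatou's lemma feasibility extends to $\lambda=3\delta_g$. Here
$$r_g(t)=\tfrac23-2t+t^2+\tfrac16t^3\ \text{ on }[0,1],\qquad r_g(t)=-\tfrac16(2-t)^3\ \text{ on }[1,2],$$
so $\|r_g\|^2=47/630$. The test $\{\min(a,1)+\min(b,1)\}/2$ equals $1-N_g(a,b)/2$, and hence has power at least $5/6$. Therefore
$$\kappa_1\ge2\Phi\{\Phi^{-1}(5/6)-3(47/630)^{1/2}\}>1.1 .$$

For the upper bound, let $\bar g$ be the moving average of $g\in\mathcal G_1$ over intervals of length $\eta$. Since $g'\le1$, for $b>\eta/2$ we have
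$$N_g(b,b)\le\frac{\|\bar g\|_2^2}{(b-\eta/2)^2},\qquad\|\bar g\|_2^2=\langle r_g,\psi\rangle,\qquad\psi(t):=\frac2\eta\Big(1-\frac t\eta\Big)_+ .$$
Put $z:=\int\psi\,dZ/\|\psi\|$. The Mills ratio $m(z):=\{1-\Phi(z)\}/\phi(z)$ has expectation $1/\mathbb Ez$ whenever $\mathbb Ez>0$; see [1]. So the rule
$$a=b=\eta/2+\{\|\psi\|/m(z)\}^{1/2}$$
is feasible. Integration by parts shows that $\mathbb E_0\{1/m(z)\}$ is the covariance of $z$ with the standard exponential variable $-\log\{1-\Phi(z)\}$, and so is at most one. Since $\|\psi\|^2=4/(3\eta)$, Jensen's inequality with $\eta=0.6$ gives
$$\kappa_1\le\eta+2\{4/(3\eta)\}^{1/4}<3.1 .\qquad\square$$
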